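\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Weakly Lipschitz functions on Hamming cube]{Measure concentration for weakly Lipschitz functions on Hamming cube: the exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be a real normed space with no $2$-Euclidean subspace of dimension greater than $k$, where $k\ge2$. We show that a weakly Lipschitz function from the Hamming cube to $E$ concentrates within distance $Ck^{3/4}(\log k)^{1/4}$ of its mean, and that the exponent $3/4$ cannot be lowered. In Gauss space the exponent is $1/2$. Under the additional restriction $\dim E\le d$, where $\log^2d\le k\le d$, we find the worst radius of concentration up to universal constants.
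\end{abstract}

\maketitle

\section{Introduction}

Concentration of vector valued functions is closely tied to the geometry of the target space. See \cite{P2}, \cite{LO} for Gauss space, and \cite{T}, \cite{HN}, \cite{IVHV}, \cite{CE}, \cite{BV} for the Hamming cube.

\medskip

We write $\Om_2^n=\{-1,1\}^n$, with the uniform measure. Put $x^S=\prod_{i\in S}x_i$, so that $f=\sum_S\hat f(S)x^S$, and
$$
D_if(x)=\frac{f(x)-f(x_1,\dots,-x_i,\dots,x_n)}2\,.
$$
Below $E\neq\{0\}$ is a real normed space, and $c,C$ are positive universal constants that may change from line to line. A function $f:\Om_2^n\to E$ is {\it weakly Lipschitz} if
\begin{equation}
\label{weak}
\sum_{i=1}^n\langle\xi,D_if(x)\rangle^2\le\|\xi\|_{E^*}^2,\qquad x\in\Om_2^n,\ \xi\in E^*.
\end{equation}
Equivalently, the multilinear extension of $f$ is $1$-Lipschitz on $[-1,1]^n$ with the Euclidean metric.

Borichev and Volberg \cite{BV} proved concentration in spaces of finite cotype under the stronger assumption $\bE_\delta\|\sum\delta_iD_if(x)\|^2\le1$, where $\delta_i$ are random signs. They point to \eqref{weak} as the natural condition, and note in their Remark 3.6 that it suffices for the log-Sobolev part of their argument. What is missing under \eqref{weak} is an estimate of the {\it radius of concentration}
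$$
R(E):=\sup\big\{\bE\|f-\bE f\|:\ n\ge1,\ f:\Om_2^n\to E\text{ satisfies \eqref{weak}}\big\}.
$$

Let $k(E)$ be the Dvoretzky dimension of $E$, that is, the supremum of the dimensions of its subspaces that are $2$-isomorphic to a Euclidean space. Linear functions show that $R(E)\ge\frac12\sqrt{k(E)}$. In Gauss space this is the only obstruction. There the Maurey--Pisier inequality \cite[Theorem 2.2]{P2} and Milman's theorem show that the radius is of order $\sqrt{k(E)}$ for every $E$. We prove that the cube has a different exponent, and we find it.

\section{Main ideas}

For the upper estimate we start from the heat flow formula of Ivanisvili, van Handel and Volberg \cite{IVHV}. If $k(E)$ is small, a high frequency part of $f$ can be large only if very many of its derivatives are large. Repeating this for the derivatives produces more large vectors than the dimension of $E$ permits.

For the lower estimate we start from the logarithm of the Hamming distance, as in Talagrand's example \cite[Section 6]{T}. The work is to place such a function in a space with small Dvoretzky dimension.

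\begin{thm}
\label{main}
Let $k\ge2$.

{\rm(a)} If $k(E)\le k$, then $R(E)\le Ck^{3/4}(\log k)^{1/4}$, and every weakly Lipschitz $f:\Om_2^n\to E$ satisfies
$$
\bP\big\{\|f-\bE f\|>Ck^{3/4}(\log k)^{1/4}+t\big\}\le e^{-t^2/8},\qquad t>0.
$$

{\rm(b)} There is a space $E$ with $k(E)\le k$ and $R(E)\ge ck^{3/4}(\log k)^{-3}$.
\end{thm}

\begin{thm}
\label{two}
For integers $2\le k\le d$ put
$$
\Lambda(k,d):=\min\Big\{\log\frac{ed}k,\ \sqrt{\log k\,\log d}\Big\}.
$$

{\rm(a)} If $k(E)\le k$ and $\dim E\le d$, then $R(E)\le C\sqrt{k\Lambda(k,d)}$.

{\rm(b)} If also $k\ge\log^2d$, then some such space has $R(E)\ge c\sqrt{k\Lambda(k,d)}$.
\end{thm}

\begin{rem}
The estimate with $\log(ed/k)$ follows quickly from \cite{IVHV}. By itself it gives only $R(E)\le Ck(E)$. The new points are the second term in $\Lambda$ and the lower estimates.
\end{rem}

\begin{rem}
We do not determine the power of $\log k$ in Theorem \ref{main}, and we do not claim that Theorem \ref{two}(a) is sharp up to constants when $k<\log^2d$.
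\end{rem}

\section{Combining the formula of \cite{IVHV} with a count of large derivatives}

Call a finite system $(v_i)$ in $E$ {\it weakly bounded} if $\sum\langle\xi,v_i\rangle^2\le\|\xi\|^2$ for all $\xi\in E^*$. Let $\gamma(E)$ be the supremum of $\bE\|\sum G_iv_i\|$ over such systems, where $G_i$ are independent standard Gaussians.

\begin{prop}[Dvoretzky--Milman theorem, see \cite{M}, \cite{P2}]
\label{DM}
$$
c\sqrt{k(E)}\le\gamma(E)\le C\sqrt{k(E)},\qquad\log\dim E\le Ck(E).
$$
\end{prop}

\begin{prop}[Theorem 6.20 of \cite{LT}]
\label{HJ}
For independent centered $E$-valued variables $X_i$ and $q\ge2$,
$$
\Big\|\sum X_i\Big\|_q\le Cq\Big(\Big\|\sum X_i\Big\|_1+\big\|\max_i\|X_i\|\big\|_q\Big).
$$
\end{prop}

Here $\|\cdot\|_q$ is the $L^q$ norm. We also use symmetrization and the contraction principles \cite[Lemma 6.3, Theorems 4.4 and 4.12]{LT}.

In this section $2\le k\le d$, $k(E)\le k$ and $\dim E\le d$. John's theorem gives a Euclidean norm $|v|^2=\sum_jc_j\langle\xi_j,v\rangle^2$ with $\|v\|\le|v|$, where $\|\xi_j\|=1$, $c_j>0$ and $\sum c_j\le d$. So a weakly bounded system has $\sum|v_i|^2\le d$, and a weakly Lipschitz function has
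$$
\cE(f):=\bE\sum_i|D_if|^2=\sum_S|S|\,|\hat f(S)|^2\le d.
$$

Let $\eta_i\in\{0,1\}$ be independent with mean $p\le1/2$. Let $\sigma_\eta x$ be the point $x$ with the signs changed where $\eta_i=1$. The operator $N_pf(x):=\bE_\eta f(\sigma_\eta x)$ multiplies $\hat f(S)$ by $(1-2p)^{|S|}$. If $F=(f_1,\dots,f_n)$ and $D_if_i=f_i$ for each $i$, then for $0<p<1/2$
$$
K_pF(x):=\frac2{1-2p}N_p\Big(\sum_if_i\Big)(x)=\frac1{p(1-p)}\bE_\eta\sum_i(p-\eta_i)f_i(\sigma_\eta x).
$$
This is Lemma 2.1 of \cite{IVHV} in the variable $p$, and it can be checked on monomials. For uniform $x$ the point $\sigma_\eta x$ is uniform and independent of $\eta$. Hence, with $Df=(D_if)_i$,
\begin{gather}
\label{flow}
N_af-N_bf=\int_a^bK_p(Df)\,dp,\\
\label{Kp}
\|K_pF\|_q\le\frac2p\Big(\bE_x\bE_\eta\Big\|\sum_i(p-\eta_i)f_i(x)\Big\|^q\Big)^{1/q},\qquad q\ge1.
\end{gather}

\begin{prop}
\label{lin}
Let $(v_i)$ be weakly bounded and $Y=\sum(p-\eta_i)v_i$. Then
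\begin{equation}
\label{lin1}
\bE\|Y\|\le\min\Big\{\sqrt{pd},\ C\sqrt{k/\log(1/p)}\Big\}.
\end{equation}
If $b\ge\max_i\|v_i\|$, $b\ge\sqrt p$ and $q\ge2$, then
\begin{equation}
\label{lin2}
\bE\|Y\|^q\le(Cqkb)^q\,pb^{-2}\sum|v_i|^2.
\end{equation}
\end{prop}

\begin{proof}
First, $\bE\|Y\|^2\le p\sum|v_i|^2\le pd$. Also $\bE\|Y\|\le2m$, where $m=\bE\|\sum\delta_i\eta_iv_i\|$. Realize $\eta_i$ as the indicator of $\{|G_i|\ge a\}$, so that $a\ge c\sqrt{\log(1/p)}$. Contraction gives $m\le\gamma(E)/a$, and \eqref{lin1} follows.

Let $\sigma^2=\sup_{\|\xi\|\le1}\sum\eta_i\langle\xi,v_i\rangle^2$. Conditioning on $\eta$ gives $m\le C\gamma(E)\bE\sigma$. Symmetrization and contraction give $\bE\sigma^2\le p+Cbm$. So $m^2\le Ck(p+bm)$, whence $m\le Ckb$. Thus both $(\bE\|Y\|)^q$ and $\sum_i\bE\|(p-\eta_i)v_i\|^q$ are at most $(Ckb)^{q-2}p\sum|v_i|^2$. Proposition \ref{HJ} now gives \eqref{lin2}.
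\end{proof}

By \eqref{flow},  \eqref{Kp} and \eqref{lin1}, a weakly Lipschitz $f$ satisfies
\begin{equation}
\label{ends}
\|f-N_tf\|_1\le4\sqrt{td},\qquad\|N_tf-\bE f\|_1\le C\sqrt{k\log(1/t)}.
\end{equation}
The choice $t=k/(2d)$ proves $R(E)\le C\sqrt{k\log(ed/k)}$.

\subsection{Large values force many large derivatives}

\begin{prop}
\label{step}
Let $q\ge2$ and $\Theta=C_0q^2k$, where $C_0$ is a large universal constant. Let $h$ be weakly Lipschitz, $0<t\le1/16$, and $g=h-N_th$. Then for $b\ge t^{1/8}$
$$
\bP\{\|g\|>\Theta b\}\le t^{5/4}\sum_i\bP\{\|D_ig\|>b\}+e^{-q}t^{-1/4}\cE(h).
$$
\end{prop}

\begin{proof}
The function $g/2$ is weakly Lipschitz and $\cE(g)\le\cE(h)$. Split $Dg=F'+F''$, where $f_i''=\mathbf 1_{\{\|D_ig\|>b\}}D_ig$. The indicator does not depend on $x_i$, so $K_p$ applies to both parts. With $T=t^{3/4}$ we have
$$
g=\int_0^TK_pF'\,dp+\int_0^TK_pF''\,dp+N_Tg=:g_1+g_2+g_3.
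$$

Since $b\ge\sqrt T$, we can use \eqref{Kp} and \eqref{lin2} for $F'/2$. As $\int_0^1p^{1/q-1}dp=q$, we get
$$
\|g_1\|_q\le Cq^2kb\,\big(t^{-1/4}\cE(h)\big)^{1/q}.
$$

Next, $g_3=N_Th-N_{T'}h$ with $T\le T'\le T+t$. Apply \eqref{flow} and \eqref{Kp} to $h$, and \eqref{lin2} with $1$ in place of $b$. Since $t/T\le b$,
$$
\|g_3\|_q\le Cqkb\,\cE(h)^{1/q}.
$$
By Markov's inequality, each of $\|g_1\|$, $\|g_3\|$ exceeds $\Theta b/3$ with probability at most $\frac12e^{-q}t^{-1/4}\cE(h)$.

For $g_2$ we use the first expression for $K_p$. By \eqref{weak} and Cauchy--Schwarz, $\|\sum_if_i''(x)\|^2\le4\,\#\{i:\|D_ig(x)\|>b\}$. Therefore
$$
\bE\|g_2\|^2\le64\,T^2\sum_i\bP\{\|D_ig\|>b\}.
$$
Since $T^2b^{-2}\le t^{5/4}$, Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Estimate of the radius for a general normed space}

By Proposition \ref{DM} we may decrease $d$ and assume $k\le d\le e^{Ck}$. Take $2\le q\le Ck$ with $e^{-q}\le d^{-10}$. Then $k\le\Theta\le Ck^3$. Define $t_0$ by $\log(1/t_0)=C_1\sqrt{\log k\log d}$, with $C_1$ large. We claim that for a weakly Lipschitz $f$
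\begin{equation}
\label{band}
\|N_tf-N_t^2f\|_1\le2/k,\qquad1/d\le t\le t_0.
\end{equation}

Let $J$ be the largest integer with $\Theta^{J+1}\le t^{-1/8}$. Then
$$
c\,\frac{\log(1/t)}{\log k}\le J\le t^{-1/8},
$$
so $t^{J/8}\le d^{-10}$ when $C_1$ is large. Put $h=N_tf$, $g=h-N_th$, $b_j=k^{-1}\Theta^{-j}$, and
$$
P_j:=\sum_{i_1,\dots,i_j}\bP\{\|D_{i_1}\cdots D_{i_j}g\|>b_j\},\qquad0\le j\le J.
$$
Note that $b_j\ge t^{1/8}$. Each function $D_{i_1}\cdots D_{i_j}h$ is weakly Lipschitz, being an absolutely convex combination of translates of $f$. Since $s^j(1-2t)^{2s}\le(j/t)^j$, Parseval's identity gives (with $0^0=1$)
$$
\sum_{i_1,\dots,i_j}\cE(D_{i_1}\cdots D_{i_j}h)\le(j/t)^jd,\qquad
\sum_{i_1,\dots,i_J}\bE|D_{i_1}\cdots D_{i_J}g|^2\le(J/t)^Jd.
$$
Proposition \ref{step} and Chebyshev's inequality now yield
$$
P_j\le t^{5/4}P_{j+1}+e^{-q}t^{-1/4}(j/t)^jd,\qquad P_J\le t^{-1/4}(J/t)^Jd.
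$$
Iterating, and using $jt^{1/4}\le t^{1/8}\le1/2$, we obtain
$$
P_0\le dt^{-1/4}(t^{J/8}+2e^{-q})\le3d^{-8}.
$$
As $\bE\|g\|^2\le d$, we get $\|g\|_1\le1/k+\sqrt{dP_0}\le2/k$. This is \eqref{band}.

\medskip

We have $N_t^2=N_{2t(1-t)}$. Start at $t=1/d$ and iterate $t\mapsto2t(1-t)$ until $t>t_0$. This takes at most $C\log d\le Ck$ steps, which contribute at most $C$ in total by \eqref{band}. Using \eqref{ends} at the two ends, we conclude that
$$
\|f-\bE f\|_1\le C+C\sqrt{k\log(1/t_0)}\le C\sqrt k\,(\log k\log d)^{1/4}.
$$
Theorem \ref{two}(a) is proved. Taking $\log d\le Ck$ we get the estimate of $R(E)$ in Theorem \ref{main}(a).

The tail estimate is standard. Let $Z=\|f-\bE f\|$. A norming functional at $f(x)-\bE f$ and \eqref{weak} show that $\sum_i(Z-\min_{x_i}Z)^2\le4$. By the Herbst argument \cite[Theorem 6.7]{BLM}, a bound $v$ on this sum implies $\bP\{Z>\bE Z+t\}\le e^{-t^2/2v}$. Thus
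\begin{equation}
\label{tail}
\bP\{\|f-\bE f\|>R(E)+t\}\le e^{-t^2/8}.
\end{equation}

\section{The sharpness}

Both lower estimates come from one construction.

\begin{prop}
\label{ex}
Let $\ell$ be a sufficiently large integer and $n=2^\ell$.

{\rm(I)} For $2\le A\le n^{1/10}$ there are a space $E$ and a weakly Lipschitz $f:\Om_2^n\to E$ with
$$
\log\dim E\le\frac{C\ell^2}{\log A},\quad\gamma(E)\le CA\ell^{3/2},\quad\min_x\|f(x)-f(-x)\|\ge cA\ell^2.
$$

{\rm(II)} There are a space $E$ and a weakly Lipschitz $f:\Om_2^n\to E$ with
$$
\gamma(E)\le C\ell\log^2\ell,\qquad\min_x\|f(x)-f(-x)\|\ge c\ell^{3/2}.
$$
\end{prop}

\begin{proof}[Deduction of the theorems]
Note that $\bE\|f(x)-f(-x)\|\le2R(E)$. For large $k$, Theorem \ref{main}(b) follows from (II) with $\ell=\lfloor c\sqrt k/\log^2k\rfloor$ and Proposition \ref{DM}. For bounded $k$ take $E=\bR$.

In Theorem \ref{two}(b), the Euclidean space of dimension $k$ works if $\Lambda=\Lambda(k,d)$ is bounded. Otherwise $k$ is large. Let $X,f$ be given by (I) with
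$$
\ell=\lfloor c_1\Lambda\rfloor,\qquad A=\min\{k,2^\ell\}^{1/10}.
$$
Considering $k\ge\sqrt d$ and $k<\sqrt d$ separately, we see that $\Lambda^2/\log k\le2\log(ed/k)$. So for small $c_1$
$$
\log\dim X\le C(\ell+\ell^2/\log k)\le\log(d/k).
$$

Let $E$ be the $\ell_2$-sum of $M=\lfloor c_2k/(A^2\ell^3)\rfloor$ copies of $X$. The assumption $k\ge\log^2d$ gives $A^2\ell^3\le k^{19/20}\log^{3/2}k$. So $1\le M\le k$ and $\dim E\le d$. By the Gaussian Poincar\'e inequality, $\gamma(E)^2\le M(\gamma(X)^2+1)$. Hence $k(E)\le k$ for small $c_2$. The function $(f(x^1),\dots,f(x^M))$ on $(\Om_2^n)^M$ is weakly Lipschitz, and it gives $R(E)\ge c\sqrt MA\ell^2\ge c\sqrt{k\Lambda}$.
\end{proof}

\subsection{Test functions}

Let $\Psi$ be the space of {\it profiles}
$$
\psi(s)=\sum_{m=\ell}^{2\ell}c_me^{-ms},\qquad c_m\in\bR.
$$
In each case we choose a norm on $\Psi$, a profile $\psi_*$ and a number $\beta$. The shifts $\psi\mapsto\psi(\cdot+t)$, $t\ge0$, will be contractions, and
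\begin{gather}
\label{pr1}
\sup_{s\ge0}|\psi(s)|\le\|\psi\|,\qquad\|\psi'\|\le8\ell\|\psi\|,\\
\label{pr2}
\|\psi_*\|\le1,\quad\beta\|\psi_*'\|\le8A\ell,\quad\psi_*(0)=1,\quad\psi_*(s)\le\tfrac12\ \text{ for }s\ge1.
\end{gather}
By \eqref{pr1} and Taylor's formula, $|\psi(iy)|\le e^{8\pi\ell}\|\psi\|$ for $|y|\le\pi$. Hence
\begin{equation}
\label{coef}
\sum|c_m|\le n^{37}\|\psi\|.
\end{equation}

\medskip

{\it Case} (I). Put $\beta=A\ell$ and $\|\psi\|=\sup_{j\ge0,\,s\ge0}(8\ell)^{-j}|\psi^{(j)}(s)|$. Let $\psi_*(s)=\bE\chi(B_s)$, where $B_s$ is binomial with parameters $2\ell$, $e^{-s}$, and $\chi(a)=(a/\ell-1)_+$. Then $\psi_*\in\Psi$ and
$$
\psi_*^{(j)}(s)=\bE(Q^j\chi)(B_s),\qquad Q\chi(a):=a\big(\chi(a-1)-\chi(a)\big).
$$
In the supremum norm on $\{0,\dots,2\ell\}$ we have $\|Q\|\le4\ell$ and $\|Q\chi\|\le2$. This gives the norm estimates in \eqref{pr2}. The last inequality there holds for large $\ell$ because $2/e<1$.

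\medskip

{\it Case} (II). Put $A=2$, $\beta=\sqrt\ell$, $\omega(s)=2e^{-s}-e^{-2s}$, $\psi_*=\omega^\ell$, and
$$
\|\psi\|=\sup\big\{(8\ell)^{-j}|\psi^{(j)}(\tau+iy)|\,\omega(\tau)^{-\ell/4}:\ j\ge0,\ |y|\le\tau/2\big\}.
$$
Let $s=\tau+iy$ lie in this sector, and $b=1-e^{-\tau}$. Then $e^{-\tau}\le\omega(\tau)=1-b^2$, so the norm is finite. Also $\tau e^{-\tau/2}\le b$, so
$$
|\omega(s)|^2\le\omega(\tau)^2+2e^{-3\tau}y^2\le\omega(\tau)^2(1+b^2)\le\omega(\tau).
$$
Directly, $|\omega'(s)|\le3b\,\omega(\tau)^{1/2}$ and $|\omega^{(j)}(s)|\le4^j\omega(\tau)^{1/2}$. The product rule, applied to $\omega^\ell$ and to $\ell\omega'\omega^{\ell-1}$, gives
$$
|\psi_*^{(j)}(s)|\le(4\ell)^j\omega(\tau)^{\ell/2},\qquad|\psi_*^{(j+1)}(s)|\le(3\ell b+4j)(4\ell)^j\omega(\tau)^{\ell/2}.
$$
Since $b(1-b^2)^{\ell/4}\le\ell^{-1/2}$, we get $\|\psi_*'\|\le3\sqrt\ell+2$, and \eqref{pr2} follows.

On $[0,\infty)$ the function $\omega$ is decreasing and log-concave, and $\omega(0)=1$. So a shift by $\zeta$ in the sector has norm at most $\omega(\operatorname{Re}\zeta)^{\ell/4}$. Cauchy's formula on the circle $|\zeta-t|=t/3$ gives
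\begin{equation}
\label{cauchy}
\|\psi^{(j)}(\cdot+t)\|\le j!\,(3/t)^j\,\omega(2t/3)^{\ell/4}\|\psi\|,\qquad t>0.
\end{equation}

\medskip

We now treat both cases together. The {\it scales} $\rho$ are the powers of $2$ in $[n^{2/3},n]$. For $T'\subset T\subset\{1,\dots,n\}$ and $z\in\Om_2^n$ put
\begin{gather*}
\dist_T(x,z)=\#\{i\notin T:x_i\ne z_i\},\qquad a_T=A^{-(|T|-1)_+},\\
w_{T,T',z,\rho,\psi}(x)=a_T\,x^{T'}\psi\big(\dist_T(x,z)/\rho\big).
\end{gather*}
If $\|\psi\|\le1$, we call this function an {\it atom} of order $|T|$. Let
$$
\vf_{z,\rho}=w_{\emptyset,\emptyset,z,\rho,\beta\psi_*},\qquad\Phi_{z,\rho}=\sum_{\rho'\ge\rho}\vf_{z,\rho'},\qquad J=\lceil40\ell/\log_2A\rceil.
$$
The sums $\Phi_{z,\rho}$ play the part of Talagrand's logarithm. Let $\cW$ consist of the atoms of order at most $J$ and of all $\vf_{z,\rho}$, $\Phi_{z,\rho}$. Since $a_T^2|T|\le1$ and $A\ell\sqrt n=o(n^{2/3})$, \eqref{pr1} and \eqref{pr2} imply
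\begin{equation}
\label{grad}
\sum_i(D_iw(x))^2\le4,\qquad w\in\cW,\ x\in\Om_2^n.
\end{equation}

The {\it elementary functions} are $x^{T'}\theta^{\dist_T(x,z)}$, where $\theta=e^{-m/\rho}$ and $\ell\le m\le2\ell$. There are at most $C^n$ of them, and the Walsh coefficients of each have $\ell_1$ norm one. By \eqref{coef}, every $w\in\cW$ is a combination of elementary functions with $|T|\le J$, with coefficients of $\ell_1$ norm at most $n^{39}$.

Let $\pi_\theta$ be the law of the random set that contains each index independently with probability $(1-\theta)/2$. This probability lies in $[1/n,1/2]$.

\subsection{Two tools}

From now on $G$ is a standard Gaussian vector in a Euclidean space, whose norm is $|\cdot|$. Put $w_G(K)=\bE\sup_{v\in K}\langle G,v\rangle$. If $K_1,\dots,K_N$ lie in the ball of radius $\sigma$, then Gaussian concentration gives
\begin{equation}
\label{union}
w_G\Big(\bigcup_j\pm K_j\Big)\le\max_jw_G(K_j)+\sigma\sqrt{2\log2N}.
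\end{equation}

The first tool combines Maurey's empirical method \cite{P1} with a mutual information estimate of the kind used in \cite{RZ}.

\begin{prop}
\label{maurey}
Let $U$ be a multilinear polynomial with Euclidean values. Assume $|\partial_VU(y)|\le\alpha^{|V|}$ for all $y\in\{0,1\}^n$ and all sets of variables $V$, including $V=\emptyset$. Let $L_a$ be disjoint sets of indices. Let $\mathcal Y$ consist of the points of $\{0,1\}^n$ with exactly $s_a\ge1$ ones in each $L_a$ and no other ones. Then
$$
w_G(U(\mathcal Y))\le3\alpha\sum_as_a\sqrt{\log(e|L_a|/s_a)}.
$$
\end{prop}

\begin{proof}
Put $h_a=\log(e|L_a|/s_a)$, $\Gamma=\alpha\sum s_a\sqrt{h_a}$ and $\tau_a=\alpha\Gamma/\sqrt{h_a}$. Let $y=y(G)\in\mathcal Y$ maximize $\langle G,U(y)\rangle$. Given $G$, take independent Poisson variables $\Pi_i$ with means $\tau_ay_i$, $i\in L_a$. Let $F$ be the value of $U$ at the point with coordinates $\Pi_i/\tau_a$ for $i\in L_a$, and zero elsewhere.

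Expand $U$ at $y$. By independence $\bE[F\mid G]=U(y)$, and by orthogonality
$$
\bE|F|^2\le\prod_a(1+\alpha^2/\tau_a)^{s_a}\le e.
$$
Compare the conditional law of $\Pi$ with the fixed product of Poisson laws with means $\tau_as_a/|L_a|$, $i\in L_a$. The relative entropy equals $\sum\tau_as_a\log(|L_a|/s_a)\le\Gamma^2$. Thus the mutual information of $G$ and $\Pi$ is at most $\Gamma^2$. A law with mean $v$ has entropy at least $|v|^2/2$ relative to the standard Gaussian law. So $\bE|\bE[G\mid\Pi]|^2\le2\Gamma^2$, and
$$
w_G(U(\mathcal Y))=\bE\langle G,F\rangle=\bE\langle\bE[G\mid\Pi],F\rangle\le\sqrt{2e}\,\Gamma.\qedhere
$$
\end{proof}

The second tool is an elementary statement in the spirit of the container method \cite{BMS}, \cite{ST}.

\begin{prop}
\label{lists}
Let $I\subset\{1,\dots,n\}$, $j,s,M\ge1$ and $0<\eps<1$. Let $\cT\subset I^j$, $|\cT|\le(Ms)^j$, and put $\lambda=\eps^2/16$. There is a family of at most $n^j$ sets $L\subset I$, each of size at most $M^2s/\lambda$, with the following property. If $Y\subset I$, $|Y|=s$ and $|\cT\cap Y^j|>(\eps s)^j$, then $|L\cap Y|>\lambda s$ for some $L$ in the family.
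\end{prop}

\begin{proof}
Choose a tuple uniformly from $\cT$. To each prefix of length less than $j$ attach the list $L$ of next entries that have conditional probability at least $\lambda/(M^2s)$. The list is empty if the prefix does not occur. Suppose that all lists satisfy $|L\cap Y|\le\lambda s$.

At most $2^j\lambda^{j/2}s^j$ tuples of $Y^j$ have at least $j/2$ entries in the lists of the preceding prefixes. The random tuple has at least $j/2$ entries in $Y$ but outside these lists with probability at most $2^j(\lambda/M^2)^{j/2}$. Hence $|\cT\cap Y^j|\le2\cdot2^j\lambda^{j/2}s^j\le(\eps s)^j$.
\end{proof}

\subsection{Estimate of Gaussian processes on the test functions}

Put $\Gamma=A\ell^{3/2}$ in Case (I) and $\Gamma=\ell\log^2\ell$ in Case (II).

\begin{prop}
\label{width}
Let $u$ be a linear map from real functions on $\Om_2^n$ to a Euclidean space. Assume that $|u(x^S)|\le\sqrt n$ for all $S$ and $|uw|\le1$ for all $w\in\cW$. Then $\bE\sup_{w\in\cW}|\langle G,uw\rangle|\le C\Gamma$.
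\end{prop}

\begin{proof}
Write $H(w)=\langle G,uw\rangle$. Call a family {\it negligible} if the expected supremum of $|H|$ on it is at most $1$. By \eqref{coef} and the choice of $J$, an atom of order greater than $J$ has Walsh coefficients of $\ell_1$ norm at most $n^{-3}$. So $|uw|\le1$ for atoms of every order, and the atoms of order greater than $J$ are negligible by \eqref{union}.

\medskip

{\it Step 1: localization.} Fix $T,T',\rho$ and $\theta=e^{-m/\rho}$. Give the functions of $(x_i)_{i\notin T}$ the Hilbert norm $(\sum_S\hat\xi(S)^2/\pi_\theta(S))^{1/2}$, where $\pi_\theta$ is taken on the complement of $T$. On this space the map $\xi\mapsto u(x^{T'}\xi)$ has Hilbert--Schmidt norm at most $\sqrt n$.

The space is a tensor product over the coordinates. In one coordinate, the functions $e_z(x)=\theta^{\mathbf 1_{x\ne z}}$ and $e_z'(x)=\mathbf 1_{x\ne z}$ satisfy
\begin{equation}
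\label{gram}
\langle e_z,e_z\rangle=1,\quad\langle e_z,e_{-z}\rangle=\theta,\quad\langle e_z,e_z'\rangle=0,\quad\langle e_z',e_z'\rangle=\frac1{1-\theta^2}\le\frac\rho\ell\,.
\end{equation}

Suppose that $3n^{101}$ points $z$ have mutual distances $\dist_T$ greater than $100\rho$. By \eqref{gram}, the Gram matrix of the functions $\theta^{\dist_T(x,z)}$ has norm at most $1+3n^{101}e^{-100\ell}\le2$. So
$$
\sum_z\big|u\big(x^{T'}\theta^{\dist_T(x,z)}\big)\big|^2\le2n,
$$
and not all of these terms exceed $n^{-100}$. For each $m$ take a maximal $100\rho$-separated set among the points whose term does exceed $n^{-100}$. We obtain a set of at most $n^{103}$ {\it centers} for $(T,T',\rho)$, which we may assume nonempty. If $z$ is farther than $100\rho$ from all these centers, then its elementary functions have images of norm at most $n^{-50}$.

In this situation we call the atoms at $z$ with these $T,T',\rho$ {\it far}, and likewise $\vf_{z,\rho}$ when $T=\emptyset$. By \eqref{coef} and \eqref{union}, the sums of at most $\ell$ far functions form a negligible family.

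\medskip

{\it Step 2: derivatives in $z$.} Let $\mathsf S$ be the shift of profiles by $1/\rho$. If $V\cap T=\emptyset$, the mixed difference of $x^{T'}\psi(\dist_T(x,z)/\rho)$ in the variables $z_i$, $i\in V$, equals
$$
\pm x^{T'\cup V}\big((\mathsf S-1)^{|V|}\psi\big)\big(\dist_{T\cup V}(x,z)/\rho\big).
$$
If $V$ meets $T$, it is zero. Note that $\|(\mathsf S-1)^j\psi\|\le\rho^{-j}\|\psi^{(j)}\|$.

Fix a point $z^0$ and encode $z$ by $y_i=\mathbf 1_{z_i\ne z_i^0}$. Let $U(y)$ be the image under $u$ of an atom at $z$, or of $\vf_{z,\rho}$, or of $\Phi_{z,\rho}$, all other parameters being fixed. By \eqref{pr1} and \eqref{pr2}, Proposition \ref{maurey} applies to $U$ with
\begin{equation}
\label{alpha}
\alpha=16A\ell/\rho.
\end{equation}
For $\vf$ and $\Phi$ we have used that $a_V^{-1}=A^{|V|-1}$ when $V\neq\emptyset$.

\medskip

{\it Step 3: one scale, Case} (I). Choose a $\frac12$-net of at most $5^{\ell+1}$ points in the unit ball of $\Psi$. Let $\cW_1$ consist of all $\vf_{z,\rho}$ and of the atoms of order at most $J$ with profiles in this net. Put $Z=\max_{\cW_1}|H|$. Then $|H|\le2Z$ on all atoms of order at most $J$.

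The scale, the profile, the sets $T,T'$ and a center $z^0$ can be chosen in at most $e^{C\ell^2}$ ways. Fix them, and fix also $\dist_T(z,z^0)\le100\rho$. Proposition \ref{maurey}, with the single set $L=\{1,\dots,n\}\setminus T$, gives the bound $CA\ell^{3/2}$. By \eqref{union} and Step 1,
\begin{equation}
\label{Z1}
\bE Z\le CA\ell^{3/2}.
\end{equation}

\medskip

{\it Step 4: one scale, Case} (II). With the same definition of $Z$, we show that
\begin{equation}
\label{Z2}
\bE Z\le C\ell\log\ell.
\end{equation}
Choose a universal $\kappa>0$ such that $\omega(t/3)^{\ell/4}\le e^{-8\kappa\ell t^2}$ for $0\le t\le100$.

Let $w=w_{T,T',z,\rho,\psi}\in\cW_1$ be not far. Note that $\|\psi\|\le\sqrt\ell$. Let $z^0$ be a center with $\dist_T(z,z^0)\le100\rho$. We run a procedure that starts with $I=\{1,\dots,n\}\setminus T$. In each round put
$$
Y=\{i\in I:z_i\ne z_i^0\},\qquad s=|Y|,\qquad t=s/\rho\le100.
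$$
If $\kappa\ell t^2<\log\ell$, we stop and call $w$ {\it encoded}.

Otherwise let $z'$ be $z$ with the signs changed on $Y$, and let $\mathbf 1_V(x)=\prod_{i\in V}\mathbf 1_{x_i\ne z_i^0}$. Apply the identity $e_{-z_i^0}=\theta e_{z_i^0}+(1-\theta^2)e'_{z_i^0}$ for $i\in Y$ and for each exponential in $\psi$. This gives
\begin{equation}
\label{expand}
w=\sum_{V\subset Y}a_Tx^{T'}\mathbf 1_V\,\psi_{|V|}\big(\dist_{T\cup V}(x,z')/\rho\big),\qquad\psi_j:=\mathsf S^{s-j}(1-\mathsf S^2)^j\psi.
\end{equation}

Since $A=2$, a term with $|V|=j$ is $b_j:=2^j\|\psi_j\|$ times an absolutely convex combination of atoms. Call $b_j$ its weight. The profile $\psi_j$ is $(-2/\rho)^j$ times an average of profiles $\psi^{(j)}(\cdot+t')$ with $t'\ge(s-j)/\rho$. So \eqref{pr1} and \eqref{cauchy} give
\begin{equation}
\label{weights}
b_j\le\sqrt\ell\,\Big(\frac{32\ell}\rho\Big)^j,\qquad\text{and}\qquad b_j\le\sqrt\ell\,j!\Big(\frac{24}s\Big)^je^{-8\kappa\ell t^2}\quad\text{if }j\le s/2.
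\end{equation}
There are at most $s^j/j!$ terms with $|V|=j$. Therefore the terms with $j\le\kappa\ell t^2$ have total weight at most $2\sqrt\ell\,e^{-4\kappa\ell t^2}$. Those with $j\ge200\ell t$ have total weight at most $2\sqrt\ell\,2^{-200\ell t}$. Both numbers are below $1/12$. The remaining $j$ satisfy
\begin{equation}
\label{range}
\kappa\ell t^2<j<200\ell t\le s/2.
\end{equation}

Call $V\subset I$ {\it heavy} if
$$
\big|u\big(x^{T'}\mathbf 1_V\,\theta^{\dist_{T\cup V}(x,z'')}\big)\big|>n^{-400}
$$
for some $\theta=e^{-m/\rho}$ and some $z''$ that agrees with $z^0$ on $I$. This notion depends only on $T,T',\rho,z^0,I$. For fixed $\theta$, the displayed functions with different $V$ are orthogonal by \eqref{gram}, whichever points $z''$ are used. By the Hilbert--Schmidt bound there are at most $n^{802}(\rho/\ell)^j$ heavy sets of size $j$.

Consider the sum of any terms of \eqref{expand} in which $V$ is not heavy. It is a combination of the displayed functions with coefficients of $\ell_1$ norm at most
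$$
n^{38}\max_\theta(\theta+1-\theta^2)^s\le n^{38}e^{200\ell}\le n^{330}.
$$
There are at most $C^n$ such functions over all choices of the parameters. So all these sums together form a negligible family.

Put $\eps=1/48$. There are two possibilities.

\smallskip

(i) For every $j$ in \eqref{range}, the set $Y$ has at most $(\eps s)^j/j!$ heavy subsets of size $j$. By \eqref{weights} their total weight is at most $\sqrt\ell\,e^{-8\kappa\ell t^2}<1/12$. Then, up to a negligible function, $w$ is $1/4$ of an absolutely convex combination of atoms. Hence
\begin{equation}
\label{absorb}
|H(w)|\le Z/2+Z_0,
\end{equation}
where $Z_0\ge0$ does not depend on $w$ and $\bE Z_0\le C$. We stop.

\smallskip

(ii) This fails for some $j$ in \eqref{range}. Let $\cT$ be the set of all orderings of heavy subsets of $I$ of size $j$. By \eqref{range},
$$
|\cT|\le j!\,n^{802}(\rho/\ell)^j\le(Ms)^j,\qquad M:=200\,n^{802/j}\le e^{C/t^2}.
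$$
Proposition \ref{lists} gives a set $L\subset I$ such that $s':=|L\cap Y|\ge cs$ and
\begin{equation}
\label{cost}
s'\sqrt{\log(e|L|/s')}\le Cs/t=C\rho.
\end{equation}
We record $(s,j,L,s')$, replace $I$ by $I\setminus L$, and begin the next round.

\smallskip

The number $t$ decreases geometrically from round to round. So there are at most $C\log\ell$ rounds, and the recorded numbers $j$ add up to at most $C\ell$. Given the earlier records and $s,j$, the set $L$ has at most $n^j$ possible values. Hence there are at most $e^{C\ell^2}$ possible records, even when we include the choice of $T,T',\rho,\psi,z^0$.

For an encoded $w$, add to its record the final $s$, and regard the final $I$ as one more set $L$ if $s>0$. For this set the left hand side of \eqref{cost} is at most $C\rho t\sqrt\ell\le C\rho\sqrt{\log\ell}$. The sets $L$ of one record are disjoint. By Proposition \ref{maurey}, \eqref{alpha} and \eqref{cost}, the images of the encoded functions with a given record have $w_G\le C\ell\log\ell$. Now \eqref{union}, \eqref{absorb} and Step 1 give
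$$
\bE Z\le C\ell\log\ell+\tfrac12\bE Z+C.
$$
This proves \eqref{Z2}.

\medskip

{\it Step 5: sums over scales.} Put $K=1$ in Case (I) and $K=\sqrt\ell$ in Case (II). Collect the centers with $T=\emptyset$ of all scales. There are at most $n^{104}$ of them. Given $z$, let $z^0$ be the nearest one, at distance $s$. Split $\Phi_{z,\rho_0}$ into three parts.

The terms with $100\rho<s$ are far. There are at most $C\log(2K)$ terms with $s/100\le\rho<Ks$, and $|H|\le Z$ on each. The other terms, if any, add up to $\Phi_{z,\rho_1}$ with $\rho_1\ge Ks$. For fixed $z^0,s,\rho_1$, Proposition \ref{maurey} and \eqref{alpha} bound $w_G$ of their images by $CA\ell^{3/2}/K$. There are at most $n^C$ such triples. So by \eqref{union}
$$
\bE\max_{z,\rho_0}|H(\Phi_{z,\rho_0})|\le C\log(2K)\,\bE Z+CA\ell^{3/2}/K+C\sqrt\ell.
$$
By \eqref{Z1} and \eqref{Z2} this is at most $C\Gamma$ in both cases.
\end{proof}

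\subsection{The space: proof of Proposition \ref{ex}}

We keep only a random sample of the Walsh characters. Random thinning of the spectrum was used by Bourgain \cite{B} in his example for the $K$-convexity constant. To return from the sample to all characters we use a Hahn--Banach argument of the type described in \cite{G}.

Let $\pi$ be the average of the measures $\pi_\theta$ over all pairs $(\rho,m)$. Write $\tilde\xi(S)=\hat\xi(S)/\pi(S)$. Let $\cB$ be the set of elementary functions with $|T|\le J$. For $b\in\cB$ with parameter $\theta$ we have $|\hat b(S)|\le n^J\pi_\theta(S)$. Hence $|\tilde b|\le n^{J+1}$.

Take independent sets $S_1,\dots,S_N$ with law $\pi$, where $N=n^{2J+110}$. Consider the quantities
\begin{equation}
\label{sample}
\max_{b\in\cB,\,x}\Big|\frac1N\sum_l\tilde b(S_l)x^{S_l}-b(x)\Big|,\qquad
\sup_\xi\Big(\frac1N\sum_l|\tilde\xi(S_l)|-\sum_S|\hat\xi(S)|\Big),
\end{equation}
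where $\xi$ runs over the absolutely convex hull of $\cB$. By symmetrization, contraction and $|\cB|\le C^n$, both have expectation at most $Cn^{J+1}\sqrt{n/N}$. Fix a sample for which both are at most $n^{-50}$.

Let $E=\bR^N$, and define
\begin{gather*}
[\xi,v]=\frac1N\sum_l\tilde\xi(S_l)v(l),\qquad
\|v\|=\max\Big\{n^{-1/2}\max_l|v(l)|,\ \sup_{w\in\cW}|[w,v]|\Big\},\\
f(x)=\tfrac13\,(x^{S_l})_{l\le N}.
\end{gather*}
Then $\log\dim E\le C\ell^2/\log A$.

By \eqref{sample}, $|[w,3f(x)]-w(x)|\le n^{-11}$ for $w\in\cW$. Together with \eqref{grad}, this proves \eqref{weak} for the functionals that define the norm, and hence for all functionals. Take $w=\Phi_{x,\rho}$ with the smallest scale $\rho$. There are at least $\ell/3$ scales, so \eqref{pr2} gives
$$
3\|f(x)-f(-x)\|\ge\beta\sum_{\rho'}\big(1-\psi_*(n/\rho')\big)-1\ge c\beta\ell.
$$

It remains to estimate $\gamma(E)$. Let $(v_i)$ be weakly bounded and put $u'\xi=([\xi,v_i])_i$. Then $|u'w|\le1$ on $\cW$, and
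$$
u'\xi=\frac1N\sum_l\tilde\xi(S_l)u_l,\qquad u_l:=(v_i(l))_i,\qquad|u_l|\le\sqrt n.
$$
Take any Euclidean vectors $h_b$, $b\in\cB$. Apply the second bound in \eqref{sample}, by homogeneity, to $\xi=\sum_b\langle G,h_b\rangle b$, and average over $G$. This gives the second inequality in
$$
\sum_b\langle h_b,u'b\rangle\le\frac{\sqrt n}N\sum_l\Big|\sum_b\tilde b(S_l)h_b\Big|\le\sqrt n\sum_S\Big|\sum_b\hat b(S)h_b\Big|+n^{-49}\sum_b|h_b|.
$$
The right hand side is the support function of the compact convex set of all families $(ub+r_b)_{b\in\cB}$, where $u$ is linear, $|u(x^S)|\le\sqrt n$ and $|r_b|\le n^{-49}$. So $(u'b)_{b\in\cB}$ belongs to this set.

For the corresponding $u$ we have $|(u-u')w|\le n^{-10}$ on $\cW$. Therefore Proposition \ref{width} applies to $u/2$. Using \eqref{union} for the coordinates and for the errors $r_b$, we get
$$
\bE\Big\|\sum G_iv_i\Big\|\le\sqrt{2\log2N}+C\Gamma+Cn^{-10}\sqrt n\le C\Gamma.
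$$
Proposition \ref{ex} is proved, and with it both theorems.

\section{An application. A comparison with \cite{BV}}

Milman's theorem produces a $2$-Euclidean subspace of dimension $cR^2$ from a linear weakly Lipschitz function with mean norm $R$. Theorem \ref{main} gives the nonlinear version on the cube.

\begin{thm}
Let $R\ge2$. If some weakly Lipschitz $f:\Om_2^n\to E$ has $\bE\|f-\bE f\|\ge R$, then $E$ contains a $2$-Euclidean subspace of dimension at least $cR^{4/3}(\log R)^{-1/3}$. The exponent $4/3$ cannot be increased.
\end{thm}

\medskip

Theorem 2.1 of \cite{BV} states that $\bE e^{\|f-\bE f\|^2/4e}\le e^{c_0C(E)^2Q^2}$ if $E$ has cotype $Q$ with constant $C(E)$ and $\bE_\delta\|\sum\delta_iD_if(x)\|^2\le1$ for all $x$. Under \eqref{weak} alone, \eqref{tail} and Theorem \ref{main}(a) give
$$
\bE e^{\|f-\bE f\|^2/32}\le2e^{R(E)^2/16}\le e^{Ck^{3/2}\sqrt{\log k}},\qquad k=\max\{k(E),2\}.
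$$
As in \cite{BV}, the coefficient on the left does not depend on the space. By Jensen's inequality and Theorem \ref{main}(b), the power $3/2$ on the right is optimal.

Finally, Proposition 4.2 of \cite{IVHV} shows that $R(E)\le C'\sqrt{k(E)}$, where $C'$ depends only on $Q$ and $C(E)$. So the cube and Gauss space have the same exponent in every class of spaces with fixed cotype and cotype constant. The exponent $3/4$ appears when this restriction is removed.

\end{document}
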